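# GRADIENT FLOW SELECTS ATTENTION SINKS BY PRIMAL–DUAL SET COVER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient flow is known to make a softmax head one-hot when every input offers it the same tokens. We ask which tokens win when inputs contain different, overlapping sets of them. We prove that, in long contexts, gradient flow on the value–softmax model executes the primal–dual algorithm for weighted set cover. The integrated gradients are the dual variables, and the initialization gives each token an explicit price. A token captures attention at the moment its price is paid, and the other tokens never do. For the constant-bias task this holds for every finite distribution of token counts and almost every initialization. It extends to several heads and, under a checkable condition, to input-dependent labels. At every finite length we also obtain the exact asymptotics: sink values grow like $\log t$, all other values converge, and the loss is the number of sinks divided by $t$. Consequences include a sharp threshold between BOS and delimiter sinks, and first-token selection under a causal mask. For regression with small targets, the same duality yields basis pursuit.

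## 1 INTRODUCTION

Attention sinks do not fall on arbitrary tokens. Trained language models place them on the first position, on BOS, and on a few delimiters (Xiao et al., 2024; Sun et al., 2024). Changing the data can move them: a token held fixed at the second or third position during pretraining takes over the role (Gu et al., 2025).

Varre et al. (2026) showed that optimization alone can create a sink. They train a head to output a constant bias, reduce it to a *value–softmax* model, and prove that its attention becomes one-hot under logistic loss. All their inputs present the same candidates, so the winner is the one with the largest initial value. They leave open which shared token is preferred, and what happens with input-dependent targets or several heads. Once inputs differ, a single token may not even be available to all of them. *Which set of tokens does training select, and how do the data determine it?*

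We show that the answer is given by a classical approximation algorithm. Each input that is not yet fitted pays, through its gradient, toward every token it contains. A token whose receipts reach its price abruptly captures the unfitted inputs that contain it. Those inputs stop paying, and the others continue.

The contributions are as follows.

- We prove that gradient flow follows this procedure as the context grows (Theorem 3.2). This gives the selected tokens, their order and their times of selection, and excludes every other token for all time.
- For the constant-bias task we find the asymptotics of training at every finite length, for any mask and any score network with a trainable bias per token (Theorem 3.3). Together, the two theorems bound the number of sinks in terms of the smallest possible number.
- We derive conditions under which BOS, a delimiter or the first position wins, and treat a trigger task and several heads (Section 4). For square loss with small targets we prove an implicit $\ell_1$ bias (Theorem 3.5).

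### 1.1 Related Work

**Attention sinks.** Guo et al. (2024) analyze how attention to a designated BOS token and its value reinforce each other. Ran-Milo (2026) and Súkeník et al. (2026) give conditions under which a sink on BOS is necessary. Kiya et al. (2026) find experimentally that BOS and the first position attract attention separately. Our question is how training decides among many adequate candidates.

**Joint dynamics of values and scores.** Besides Varre et al. (2026), two papers are close to ours. Lu et al. (2021) study a global query with frozen filler words and one topic word per sentence, so that candidates never compete. They show that a word's score is tied to its squared value norm. Tian et al. (2024) obtain the invariant $a=u^2/2$ and its error-function integral for unnormalized exponential attention. Assuming a constant backpropagated gradient, they deduce that one token wins. Our prices are the limits of that integral, and our first selection agrees with their winner. Everything after it is driven by the change in the gradient that their assumption excludes.

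**Token selection.** Tarzanagh et al. (2023) relate attention to locally optimal max-margin problems. Wu et al. (2025) prove selection of the relevant token when each sequence has exactly one and the embeddings are frozen after one step. We train values and scores together and allow arbitrary overlaps.

**Incremental learning and duality.** Small initialization makes diagonal linear networks activate coordinates one at a time (Berthier, 2023; Pesme & Flammarion, 2023) and approach a minimum $\ell_1$ solution (Woodworth et al., 2020). Kunin et al. (2025) develop this accumulate-and-activate picture for two-layer networks. Here the context length creates the separation of time scales, and the initialization need not be small. The limiting algorithm is the simultaneous-increase form of the primal–dual method (Bar-Yehuda & Even, 1981; Goemans & Williamson, 1997). Lemma B.1 adapts the margin argument of Lyu & Li (2020).

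## 2 Problem Setup

**Data.** There are $p$ *shared tokens*, such as BOS, delimiters or keywords, and a finite set of *contexts* $c$. Context $c$ has probability $P_c>0$ and label $y_c\in\{\pm1\}$. It contains $n_{cj}$ copies of shared token $j$, with at least one shared token in total. It also contains $\kappa_cT$ random *background tokens*, where $\kappa_c>0$. We put $X_{cj}=n_{cj}/\kappa_c$. A context records what a query can see, so it also encodes the mask. The *constant-bias task* is the case $y_c\equiv1$.

**An attention head.** Shared token $j$ is embedded as $(e_j,0)$, a background token as $(0,x)$, and the query as $q=(1,x_q)$. The vectors $x$ and $x_q$ are independent standard Gaussians. With the embeddings as the rows of $\mathbf Z$, the head outputs $v^\top\mathbf Z^\top\mathrm{softmax}(\mathbf ZW_Aq)$. All entries of $v$ and $W_A$ are trained on the population loss.

As in Varre et al. (2026), the blocks acting on the Gaussian coordinates start at zero, and symmetry keeps them there (Appendix A). What remains is a value $u_j$ and a score $a_j$ for each shared token. The attention paid to token $j$ and the output are

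$$s_{cj}=\frac{X_{cj}e^{a_j}}{Z_c},\qquad Z_c=T+\sum_kX_{ck}e^{a_k},\qquad f_c=\sum_js_{cj}u_j. \tag{1}$$

With $T=0$ and one context containing each token once, this is their value–softmax model, projected on a unit target direction.

**Gradient flow.** Let $m_c=y_cf_c$ be the margin, $\ell(m)=\log(1+e^{-m})$, and $L=\sum_cP_c\ell(m_c)$. With $\gamma_c=P_c/(1+e^{m_c})$, the flow is

$$\dot u_j=\sum_c\gamma_cy_cs_{cj},\qquad \dot a_j=\sum_c\gamma_cs_{cj}(y_cu_j-m_c). \tag{2}$$

In the limit $T\to\infty$ we keep $X$, $P$, $y$ and the initialization $(u(0),a(0))$ fixed.

## 3 Token Selection by Softmax

### 3.1 Logistic loss

**Every token has a price.** While its attention is small, a token approximately obeys $du=e^a\,d\xi$ and $da=u\,du$, where $\xi$ is the gradient signal it has accumulated. This system blows up at a finite value of $\xi$. The thresholds in the positive and negative directions are the *prices*

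$$\omega_j^\pm=e^{-a_j(0)}M(\pm u_j(0)),\qquad M(x)=e^{x^2/2}\int_x^\infty e^{-v^2/2}\,dv .$$

At zero initialization every price is $\sqrt{\pi/2}$.

**The primal–dual procedure.** Start a clock $\sigma$ at zero. Every context is uncovered and has *payment* $z_c=0$.

1. Each uncovered context raises $z_c$ at rate $P_c/2$. The *balance* of token $j$ is $\xi_j=\sum_cy_cX_{cj}z_c$.
2. When a balance reaches $\omega_j^+$ or $-\omega_j^-$, token $j$ is *selected* with that sign. All contexts containing it become covered, and their payments freeze.
3. Stop when every context is covered.

For the constant-bias task, this is dual ascent on the set-cover relaxation and its dual,

$$\mathrm{LP}=\min\{\langle\omega^+,x\rangle: Xx\ge\mathbf 1,\ x\ge0\}=\max\{\langle\mathbf 1,z\rangle: X^\top z\le\omega^+,\ z\ge0\}.$$

**Assumption 3.1.** The procedure terminates, no two tokens are selected at the same time, and the contexts newly covered by a token have its sign as their label.

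For the constant-bias task, the assumption holds for all data and almost every initialization (Appendix A). The same is true whenever the two classes use disjoint shared tokens. In general it is checked by running the procedure. A selected token may occur with both labels, provided the contexts with the opposite label were covered earlier.

Write $j_1,\dots,j_K$ for the selected tokens and $\sigma_1<\dots<\sigma_K$ for their times. Put $\sigma_0=0$, $\sigma_{K+1}=\infty$ and $A_k=\{j_1,\dots,j_k\}$.

**Theorem 3.2** (Gradient flow runs the primal–dual procedure). *Under Assumption 3.1, the flow (2) satisfies the following as $T\to\infty$.*

(a) ***Dual variables.*** *For all $\sigma\ge0$ and all $c$,*
$$\frac1T\int_0^{\sigma T}\gamma_c\,dt\to z_c(\sigma).$$

(b) ***Plateaus.*** *Fix $\sigma\in(\sigma_k,\sigma_{k+1})$. At time $\sigma T$, each token outside $A_k$ has attention $O(1/T)$. Contexts containing no token of $A_k$ have margin $O(1/T)$. All other contexts have margin at least $(1-o(1))\log T$.*

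(c) ***Jumps.*** *There are times $t_k=(\sigma_k+o(1))T$ such that $s_{cj_k}(t_k)\to1$ for every context $c$ newly covered by $j_k$.*

(d) ***No other token is ever selected.*** *For all large $T$ we have $L(t)\to0$ as $t\to\infty$. Moreover, with $C$ independent of $T$,*
$$\sup_{t\ge0}|u_j(t)|\le C,\qquad \sup_{t\ge0}\max_c s_{cj}(t)\le C/T\qquad\text{for all } j\notin A_K .$$

If Assumption 3.1 first fails at some selection, parts (a)–(c) still hold before that time.

The limiting loss curve is a staircase: $L(\sigma T)$ tends to $\log2$ times the probability of the uncovered contexts. Since $M$ is decreasing, equal counts and equal initial scores make the largest initial value win, which is the rule of Varre et al. (2026).

The difficulty lies in the covered contexts. They follow the full nonlinear softmax dynamics, and a later token can pull their attention toward the wrong label. We do not solve these dynamics. We show that the total gradient of the covered contexts is only polylogarithmic in $T$ on the time scale $T$, whereas selecting a token costs order $T$.

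**Example.** Take the constant-bias task with contexts $\{1\}$, $\{1,2\}$, $\{1,2,3,4\}$, $\{3,5\}$, $\{4,5\}$. Let their probabilities be proportional to $1,3,8,2,1$, and let $\kappa_c=1$. The tokens are numbered by decreasing frequency. From zero, the procedure selects $1,3,4$ at clock times $(2.5,\,5,\,10)\sqrt{\pi/2}$. The second most frequent token is ignored forever. The outcome also differs from the greedy cover $\{1,5\}$, because tokens $3$ and $4$ keep the payments they received earlier.

### 3.2 The sinks at the end of training

We now fix $T\ge0$ and let $t\to\infty$. Here the scores can be much more general. Replace $a_j$ in (1) by any $C^2$ functions $a_{cj}(\phi)$ of a parameter vector $\phi$, trained jointly with $u$. We say that the scores have a *token bias* if, for each $j$, there is a vector $h_j$ such that

$$a_{ck}(\phi+\eta h_j)=a_{ck}(\phi)+\eta\,\mathbf 1\{k=j\}\qquad\text{for all }c,k,\phi,\eta .$$

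This covers the shared scores of (1), a free row of scores for each query, and any smooth score network with an additive bias per token.

**Theorem 3.3** (Sinks form a cover). *Consider the constant-bias task, scores with a token bias, and any initialization. Suppose that $T=0$ or that $L(t)\to0$. Then there are a set $S$ of shared tokens meeting every context, and numbers $\mu_j>0$ with $\sum_{j\in S}\mu_j=1$, such that:*

(a) ***Sinks.*** *For $j\in S$, $u_j(t)=\log(\mu_jt)+o(1)$. If the scores are linear in $\phi$, the average attention $\sum_cP_cs_{cj}$ tends to $\mu_j$.*

(b) ***Other tokens.*** *For $j\notin S$, $u_j(t)$ has a finite limit. In every context, $\sum_{j\in S}s_{cj}\to1$.*

(c) ***The loss counts the sinks.*** *$tL(t)\to|S|$.*

We call the elements of $S$ the *sinks*. The tokens that keep attention are thus exactly those whose values diverge.

**Corollary 3.4** (Identity and number of the sinks). *Consider (2) on the constant-bias task, under Assumption 3.1 and for large $T$.*

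(a) ***Identity.*** *$S$ is a cover contained in $A_K$. If $A_K$ is a minimal cover, then $S=A_K$.*

(b) ***Approximation guarantee.*** *Let $d_{\max}=\max_c\sum_jX_{cj}$. Then $\sum_{j\in S}\omega_j^+\le d_{\max}\,\mathrm{LP}$.*

Suppose $X$ has entries in $\{0,1\}$ and the smallest cover has $K^*$ tokens. Then almost every sufficiently small initialization gives at most $d_{\max}K^*$ sinks, however large $p$ is.

### 3.3 Beyond logistic loss

The same prices govern regression with arbitrary real targets of small scale. Let

$$L=\tfrac12\sum_cP_c\,(f_c-Ry_c/T)^2,\qquad \theta_j=u_je^{a_j}/R .$$

Here $\theta_j$ is the normalized coefficient of token $j$ in the output.

**Theorem 3.5** (Basis pursuit). *Let $X$ have full row rank, let $y$ be any real vector, and start from zero. Suppose $R\to\infty$ and $R^3/T\to0$. For large $T$ the flow converges. The distance from $\theta(\infty)$ to*
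$$\arg\min\{\|\vartheta\|_1: X\vartheta=y\}$$
*tends to zero.*

With frozen scores the head would approach the minimum $\ell_2$ solution, so the sparsity comes from training the attention. At this target scale the selected tokens have their attention amplified by an unbounded factor, but their share of the total remains small.

## 4 Implications of Selection for Attention Sinks

### 4.1 BOS, delimiters and the first position

**A sharp threshold.** Let a sequence consist of BOS followed by $n$ blocks. Each block has $T$ background tokens and a bounded random number of other shared tokens. Token $j$ occurs $\nu_j/n$ times per block on average. The constant-bias loss is averaged over the $n$ prefixes that end at block boundaries. Put $H_n=1+\frac12+\dots+\frac1n$.

**Corollary 4.1.** *Start from zero and let $T$ be large. If $\max_j\nu_j<H_n$, then BOS is the only sink. If $\nu_j$ has a unique maximizer and the maximum exceeds $H_n$, that token captures attention first. It is the only sink if it always occurs in the first block.*

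Causal masking therefore makes one BOS worth about $\log n$ evenly spread occurrences of another token.

**The first position.** The mask suffices even without a special token. Take $T=0$ and positions $1,\dots,n$ as the tokens. Query $i$ sees the positions $j\le i$ and has its own free scores $a_{ij}$. This is the several-query model of Varre et al. (2026) with a causal mask added.

**Corollary 4.2.** *For every $n$ there is a neighborhood of the origin from which the attention of every query converges to position $1$.*

### 4.2 Triggers and several heads

**A sink as a default rule.** Suppose every context contains one BOS and has $\kappa_c=1$. With probability $\alpha\in(1/3,1)$ it also contains a trigger and has label $+1$. Otherwise its label is $-1$.

From zero, the procedure selects the trigger with sign $+$ at $\sigma_1=\sqrt{2\pi}/\alpha$. It then selects BOS with sign $-$ at $\sigma_2=2\sqrt{2\pi}/(1-\alpha)$. Assumption 3.1 holds. By Theorem 3.2, the head first learns the trigger and then sends the attention of the remaining inputs to BOS. This resembles the active–dormant pattern of Guo et al. (2024).

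**Heads divide the sinks.** Let the output be a sum of finitely many heads of the form (1). Run the procedure on (head, token) pairs, each priced by its own initialization.

**Proposition 4.3.** *For the constant-bias task and almost every initialization, Theorem 3.2(a)–(c) holds for pairs. Each token is selected by at most one head. Unselected pairs have attention $O(1/T)$ until time $\exp(T^{1/9})$.*

## 5 Conclusion

The feedback between values and scores gives every token a finite price, and the data pay these prices by dual ascent. In long contexts, token selection can therefore be computed from the token counts and the initialization.

The results have limits. Theorem 3.2 uses orthogonal shared tokens, query-independent scores and zero initialization of the Gaussian blocks, and it gives no rate in $T$. It stops applying when a selected token meets uncovered contexts of both labels. When the selected cover is redundant, we do not determine which redundant tokens survive as $t\to\infty$. We have not tested the predictions on trained transformers.

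---

**Organization of the appendix.** Appendix A collects preliminary facts. Appendix B proves Theorem 3.2 and Proposition 4.3. Appendix C proves Theorem 3.3 and the corollaries. Appendix D treats regression. The constant $C$ may change from line to line. Outside Appendix C it does not depend on $T$.

## A Preliminaries

**The reduction.** Suppose the blocks acting on $x$ or $x_q$ vanish. Background tokens then have value and score zero, so the output given $c$ is deterministic and equals (1). The gradient of each such block is linear in the background vectors, linear in $x_q$, or bilinear in the two, with coefficients determined by $c$. Its expectation is zero, so these blocks stay at zero. This is the argument of Varre et al. (2026).

**Elementary bounds.** A gradient flow of a nonnegative loss travels at most $\sqrt{tL(0)}$ in time $t$, so it exists for all time. For logistic loss, $\gamma_c=P_c(1-e^{-\ell(m_c)})$. Since $L\le L(0)\le C$, it follows that

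$$m_c\ge-C,\qquad \gamma_c(1+|m_c|)\le C,\qquad \max\{L/C,\ L-CL^2\}\le\sum_c\gamma_c\le L. \tag{3}$$

**Genericity.** Suppose each token occurs with only one label. The sign condition in Assumption 3.1 is then automatic. The balance of a token in an uncovered context moves monotonically, at a rate bounded below, so the procedure terminates.

Consider the first tie. Fix the list of earlier selections together with one of the tied tokens. The payments at the tie are determined by the initializations of the listed tokens. Given these and $u_j(0)$, a further token $j$ ties for at most one value of $a_j(0)$. There are finitely many lists, so ties have measure zero by Fubini's theorem.

## B The Primal–Dual Limit

Put $\Lambda=\log T$ and $w_j=e^{a_j}/T$, so that $s_{cj}\le Cw_j$. Call a token *quiet* on an interval if $|u_j|+|a_j|\le C$ there. By (2) and (3), a quiet token satisfies

$$w_j+|\dot u_j|+|\dot a_j|\le C/T. \tag{4}$$

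### B.1 Covered contexts

For a set $A$ of tokens, let $D$ be the set of contexts containing a token of $A$. Define

$$L_D=\sum_{c\in D}P_c\ell(m_c)=e^{-\lambda},\qquad N=\|u_A\|,\qquad \varepsilon=\sum_{j\notin A}w_j\Big(|\dot a_j|+\frac{|\dot u_j|+|u_j\dot a_j|}{\lambda}\Big).$$

**Lemma B.1.** *There is a constant $C_0\ge1$, depending only on the data, with the following property. Suppose that on $[t',t]$,*

$$\lambda\ge C_0\Big(1+\sum_{j\notin A}w_j|u_j|\Big). \tag{5}$$

*Then on this interval $m_c\ge\lambda-C$ for $c\in D$, and*

$$\sum_{D}\gamma_cm_c\le\min\{C\lambda e^{-\lambda},\ 2N\dot N\},\qquad \frac{d}{dt}e^\lambda\ge\frac{\lambda^2}{16N^2}-C\lambda e^\lambda\varepsilon. \tag{6}$$

*With $E=C\int_{t'}^t\varepsilon$ and any $\Theta\ge e$,*

$$\lambda(t)\ge e^{-E}\lambda(t'),\qquad N(t)\le e^{4E}N(t')\lambda(t)^4, \tag{7}$$

$$N(t)\le e^{4E}N(t')\log^4\Theta+C(t-t')/\Theta. \tag{8}$$

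*Proof.* The bound $P_c\ell(m_c)\le e^{-\lambda}$ gives $m_c\ge\lambda-C$. Since $me^{-m}$ decreases for $m\ge1$, we get $\sum_D\gamma_cm_c\le C\lambda e^{-\lambda}$. For large $C_0$ we also have $\sum_D\gamma_c\ge0.9L_D$ and $m_c\ge0.9\lambda$ on $D$.

Tokens of $A$ occur only in $D$. Hence $\dot N\le\|\dot u_A\|\le CL_D$. By (2) and (5),

$$N\dot N=\sum_D\gamma_c\Big(m_c-y_c\sum_{j\notin A}s_{cj}u_j\Big)\ge\frac12\sum_D\gamma_cm_c\ge\frac{\lambda L_D}4. \tag{9}$$

In the coordinates of $A$, the gradients of $L_D$ and $L$ agree. These coordinates therefore contribute at most $-\dot N^2$ to $\dot L_D$. For $j\notin A$,

$$|\partial_{u_j}L_D|\le Cw_jL_D,\qquad |\partial_{a_j}L_D|\le Cw_j(|u_j|+\lambda)L_D .$$

Thus $\dot\lambda\ge\dot N^2/L_D-C\lambda\varepsilon$. Applying (9) to both factors $\dot N$ completes (6). Applying it to one factor gives

$$\frac d{dt}\log\lambda\ge\frac14\frac d{dt}\log N-C\varepsilon .$$

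Since $N$ increases and $\lambda(t')\ge1$, integration gives (7).

For (8), let $t''$ be the last time in $[t',t]$ at which $\lambda\le\log\Theta$, or $t'$ if there is none. By (7), $N(t'')$ is at most the first term of (8). After $t''$ we have $\dot N\le C/\Theta$. □

### B.2 The induction

Define

$$\Psi_j(u)=e^{-a_j(0)}\int_{u_j(0)}^ue^{(u_j(0)^2-v^2)/2}\,dv .$$

This is an increasing bijection from $\mathbb R$ onto $(-\omega_j^-,\omega_j^+)$. Until $j$ is selected, its *reference trajectory* is

$$\bar u_j(\sigma)=\Psi_j^{-1}(\xi_j(\sigma)),\qquad \bar a_j=a_j(0)+\tfrac12\big(\bar u_j^2-u_j(0)^2\big).$$

With primes denoting $d/d\sigma$, it solves

$$\bar u_j'=e^{\bar a_j}\xi_j',\qquad \bar a_j'=e^{\bar a_j}\bar u_j\xi_j'. \tag{10}$$

We construct times $t_k=(\sigma_k+o(1))T$ with the following properties.

1. For $j\notin A_k$, $(u_j,a_j)(t_k)\to(\bar u_j,\bar a_j)(\sigma_k)$. These limits are finite because there are no ties.
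2. For all $c$, $T^{-1}\int_0^{t_k}\gamma_c\to z_c(\sigma_k)$.
3. If $k\ge1$, the quantities attached to $A=A_k$ satisfy $\lambda(t_k)\to\infty$ and $N(t_k)\le\Lambda^C$.

These hold for $t_0=0$. Assume them for $k$, and take $A=A_k$ in the next two subsections. For $k=0$ the set $D$ is empty, and all statements about $\lambda$ and $N$ are omitted.

### B.3 A plateau

Fix $\sigma\in(\sigma_k,\sigma_{k+1})$. Run the flow from $t_k$ to $\sigma T$. Stop earlier if a token outside $A$ reaches distance $1$ from its reference at clock time $t/T$.

Until then these tokens are quiet, so $\varepsilon\le C/T^2$ and $E=O(1/T)$. Condition (5) holds at $t_k$ and persists by the first bound in (7). Taking $\Theta=T$ in (8) and using (6), we get

$$N\le2N(t_k)\Lambda^4+C,\qquad \int_{t_k}^{t}\sum_D\gamma_cm_c\le N^2=o(T). \tag{11}$$

A context outside $D$ contains only quiet tokens. It therefore has $Z_c=T+O(1)$, $m_c=O(1/T)$ and $\gamma_c=P_c/2+O(1/T)$. On this plateau $\xi_j'=\frac12\sum_{c\notin D}P_cy_cX_{cj}$. So for $j\notin A$, equation (2) becomes

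$$T(\dot u_j,\dot a_j)=e^{a_j}\xi_j'\,(1,u_j)+O\Big(\frac1T+\sum_D\gamma_cm_c\Big).$$

In the time $t/T$ this is (10), with an error whose integral is $o(1)$ by (11). Grönwall's inequality shows that the distance to the reference is uniformly $o(1)$. Hence the flow is not stopped early.

The same estimates give part (a) at $\sigma$. Since $\gamma_c\le1$, part (a) extends to the selection times by continuity.

Whenever $\lambda\le\Lambda$, (6) and (11) give

$$\frac d{dt}e^\lambda\ge\Lambda^{-C}-C\Lambda/T\ge\tfrac12\Lambda^{-C}.$$

Thus $\lambda(\sigma T)\ge\Lambda-O(\log\Lambda)$, which completes part (b).

### B.4 A jump

Let $k<K$, $j=j_{k+1}$ and $w=w_j$. Negating all labels and values if necessary, assume that $j$ has sign $+$. Let $D'$ be the set of contexts it newly covers. This set is nonempty because $\xi_j$ is moving, and all its labels are $+1$.

As $\sigma\uparrow\sigma_{k+1}$, both $\bar u_j$ and $\bar a_j$ tend to $+\infty$. Let $\sigma$ approach $\sigma_{k+1}$ sufficiently slowly with $T$ in Section B.3. This gives a time $t^-=(\sigma_{k+1}-o(1))T$ at which:

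- $u_j$ and $a_j$ tend to infinity but are at most $\log\Lambda$;
- the normalized integrals of $\gamma_c$, and the other tokens outside $A$, are within $o(1)$ of their predicted values at $\sigma_{k+1}$;
- $\lambda\ge\Lambda/2$ and $N\le\Lambda^C$.

Put $W=\log\log\Lambda$. Let $t^+$ be the first time after $t^-$ at which one of the following occurs:

(i) $w=W$;

(ii) $u_j=\Lambda^{2/3}$;

(iii) $t=t^-+T$;

(iv) another token outside $A$ has moved by $1$;

(v) $\lambda=\Lambda^{3/4}$.

Condition (5) holds on $[t^-,t^+]$. We show that only (i) can occur.

**The new token grows monotonically.** Suppose $u_j\ge1$. In a context $c\in D'$ all other shared tokens are quiet, so

$$s_{cj}=\frac{X_{cj}w}{1+X_{cj}w+O(1/T)},\qquad m_c=s_{cj}u_j+O(1/T),\qquad u_j-m_c\ge\frac{u_j}{C(1+w)}. \tag{12}$$

Let $G=\sum_{D'}\gamma_cs_{cj}$. Then $G\ge C^{-1}e^{-u_j}w/(1+w)$. By (6), the contexts of $D$ contribute at most $Cw\lambda e^{-\lambda}$ in absolute value to each of $\dot u_j$ and $\dot a_j$. This is $o(G/(1+w))$, because $u_j\le\Lambda^{2/3}$, $w\le W$ and $\lambda\ge\Lambda^{3/4}$. Hence

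$$\dot u_j=(1+o(1))G>0,\qquad \dot a_j\ge\frac{Gu_j}{C(1+w)}>0. \tag{13}$$

In particular, $u_j\ge1$ persists.

**Its value stays moderate.** By (13), $u_j\dot u_j\le CW\dot a_j$. Since $0\le a_j\le2\Lambda$, we get $u_j^2\le CW\Lambda$. This excludes (ii).

**The jump is short.** The product $wu_j$ increases. While $wu_j\le1$, the margins in $D'$ are bounded. Then $G\ge w/C$, and (13) gives $\frac d{dt}e^{-a_j}\le-1/(CT)$. This stage lasts at most $CTe^{-a_j(t^-)}=o(T)$.

Afterwards $w\ge\Lambda^{-2/3}$, and (13) gives $\dot a_j\ge T^{-o(1)}$. This stage lasts at most $T^{o(1)}$. So $t^+-t^-=o(T)$, which excludes (iii) and, by (4), also (iv).

**Earlier contexts remain fitted.** By monotonicity, the contribution of $j$ to $\int\varepsilon$ is at most

$$\int\dot w+\Lambda^{-3/4}\int\frac d{dt}(wu_j)\le W+o(1).$$

The quiet tokens contribute $o(1)$. Thus $e^E\le(\log\Lambda)^C$, and (7) gives $\lambda\ge\Lambda/(\log\Lambda)^C$. This excludes (v). By (8) we still have $N\le\Lambda^C$.

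Therefore $w(t^+)=W\to\infty$. Set $t_{k+1}=t^+$. By (12), $s_{cj}\to1$ and $m_c\to\infty$ on $D'$, which proves part (c). Properties 1 and 2 hold for $k+1$ because the jump lasts $o(T)$. Property 3 holds because all margins in $D\cup D'$ diverge, $N\le\Lambda^C$ and $u_j\le\Lambda$. The induction is complete.

### B.5 After the last selection

For $t\ge t_K$, apply Lemma B.1 with $A$ equal to the set of all shared tokens. Now $\varepsilon=0$, and $\lambda=\log(1/L)$ increases from a value $\lambda_K$ that tends to infinity with $T$. By (7), $N\le\Lambda^C\lambda^4$. Then (6) shows that $\lambda$ cannot stay bounded, so $L\to0$.

Fix $j\notin A_K$, and let $d(t)=a_j(t_K)-a_j(t)$. As long as $|u_j-u_j(t_K)|\le1$, every context satisfies $\lambda/2\le m_c-y_cu_j\le2m_c$. Hence, by (2) and (6),

$$\dot d\ge\frac\lambda2|\dot u_j|,\qquad \frac d{dt}e^{d}\le\frac CT\sum_c\gamma_cm_c\le\frac CTN\dot N .$$

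It follows that $0\le d\le\log(1+CN^2/T)\le\log(1+\lambda^8)$. Integrating by parts,

$$|u_j(t)-u_j(t_K)|\le2\int_{t_K}^t\frac{\dot d}\lambda=\frac{2d(t)}{\lambda(t)}+2\int_{t_K}^t\frac{d\,\dot\lambda}{\lambda^2}\le\frac{C\log\lambda_K}{\lambda_K}=o(1).$$

So the restriction on $u_j$ never binds, and $a_j$ is nonincreasing for all $t\ge t_K$. The token is quiet on $[0,t_K]$ by the induction. This proves part (d), and with it Theorem 3.2. □

### B.6 Several heads

*Proof of Proposition 4.3.* Index the parameters by pairs. Assumption 3.1 holds almost everywhere, as in Appendix A. Each head has its own normalizer, and in the equation for a score, $m_c$ is replaced by the output $f_c^h$ of the corresponding head.

All values are nondecreasing, so $f_c^h\ge-C$ for every head. Therefore $|f_c^h|\le m_c+C$. This bound preserves (4), the estimate of $\partial_{a_j}L_D$, and the estimates for the contribution of $D$ in Sections B.3 and B.4. Identity (9) is unchanged. In uncovered contexts on a plateau, $f_c^h=O(1/T)$. In (12), the head that jumps has $f_c^h=m_c+O(1/T)$. Sections B.1–B.4 thus prove (a)–(c).

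Selecting a pair freezes the balances of all pairs with the same token, so no other head selects that token.

After $t_K$, apply (8) to the set of all pairs with $\Theta=\exp(T^{1/9})$. It gives $N^2\le\Lambda^CT^{8/9}$ for $t\le\Theta$. By (2) and (6), a pair that is quiet moves by at most $CN^2/T=o(1)$ in this time. It therefore remains quiet. □

## C The End of Training

### C.1 Proof of Theorem 3.3

Treat the background as an additional index $\circ$, with $u_\circ=0$ and $s_{c\circ}=T/Z_c$.

**Step 1: a cut inequality.** Let $b_j=\sum_c\gamma_cs_{cj}(u_j-m_c)$. For shared tokens $b_j=\langle h_j,\dot\phi\rangle$, and $b_\circ=-\sum_{j\ne\circ}b_j$. So $|b_j|\le C\|\dot\phi\|$ for every index. For a set of the form $I=\{k:u_k\ge v\}$,

$$\sum_{k\in I}b_k=\sum_c\gamma_c\sum_{k\in I,\ l\notin I}s_{ck}s_{cl}(u_k-u_l).$$

Every term on the right is nonnegative, and any two unequal values are separated by such a set. Hence $\gamma_cs_{cj}s_{cl}|u_j-u_l|\le C\|\dot\phi\|$. Summing over $l$ gives

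$$\gamma_cs_{cj}|u_j-m_c|\le C\|\dot\phi\|. \tag{14}$$

**Step 2: the loss is $O(1/t)$.** We have $\sum_c\gamma_c=\sum_{j\ne\circ}\dot u_j+\sum_c\gamma_cs_{c\circ}$. The last sum vanishes if $T=0$. If $L\to0$, then eventually all $m_c\ge1$, and (14) bounds that sum by $C\|\dot\phi\|$. In both cases (3) gives $L\le C\sqrt{-\dot L}$ for large $t$. So $L\le C/t$ for $t\ge1$.

**Step 3: two kinds of tokens.** Let $\tau=\log t$, and let primes now denote $d/d\tau$. Put

$$x_j=u_j-\tau,\qquad G_j=t\sum_c\gamma_cs_{cj},\qquad F=tL .$$

By Step 2, $F$ is bounded and $m_c\ge\tau-C$. For shared tokens $x_j'=G_j-1$. Moreover,

$$F'=F-\sum_{j\ne\circ}G_j^2-\|\phi'\|^2,\qquad F=\sum_jG_j+O(e^{-\tau}), \tag{15}$$

where the second identity comes from (3). By the first identity, the integral of $\|\phi'\|\le1+\|\phi'\|^2$ over an interval of length $h$ is at most $C(1+h)$.

Let $B$ be large. If $x_j\ge B$, each context has either $t\gamma_c\le P_ce^{-B/2}$ or $u_j-m_c\ge B/2$. So (14) gives $G_j\le e^{-B/2}+C\|\phi'\|/B$. If $x_j\le-B$, then $m_c-u_j\ge|x_j|/2$ for all $c$, and

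$$G_j\le C\|\phi'\|/|x_j|. \tag{16}$$

Consequently, for $B$ large enough, $x_j$ increases by at most $(1-h)/2$ over any interval of length $h$ on which $|x_j|\ge B$. So each $x_j$ is bounded above. If it ever reaches $-B-1$, it stays below $-B$ and satisfies $x_j\le C-\tau/2$ from then on.

Let $S$ be the set of tokens with bounded $x_j$. We have $\sum_ks_{ck}x_k=m_c-\tau\ge-C$. Therefore $s_{cj}=O(1/\tau)$ for every $j\notin S$, including $\circ$. In particular, $S$ meets every context.

**Step 4: a Lyapunov function.** The function $\Phi=F+\sum_{j\in S}x_j$ is bounded. For large $\tau$, (15) and (16) give

$$\Phi'\le-\sum_{j\in S}(G_j-1)^2-\|\phi'\|^2+\frac{C\|\phi'\|}\tau+Ce^{-\tau}\le-\|x_S'\|^2-\frac12\|\phi'\|^2+\frac C{\tau^2}.$$

Hence $\Phi$ converges, and $x_S'$ and $\phi'$ are square integrable. For a shared token $j\notin S$, we have $0\le u_j'\le C\|\phi'\|/\tau$. This is integrable by the Cauchy–Schwarz inequality, which completes (b).

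The oscillation of $F=\Phi-\sum_Sx_j$ on $[\tau,\tau+1]$ tends to zero. By (15), its average on that interval tends to $|S|$. This proves (c).

**Step 5: convergence of the offsets.** Take any sequence $\tau_n\to\infty$. By square integrability, we can move each $\tau_n$ by at most $1$ so that $x_S'$ and $\phi'$ tend to zero there. This changes $x_S$ and $\phi$ by $o(1)$. Pass to a subsequence along which $x_S\to x^*$, $s\to s^*$ and $m_c-\tau\to m_c^*$.

Then $t\gamma_c\to P_ce^{-m_c^*}>0$. By (14), $s^*_{cj}>0$ implies $x_j^*=m_c^*$. Since $G_j\to1$ for $j\in S$, we obtain

$$e^{x_j^*}=\sum_cP_cs_{cj}^*. \tag{17}$$

Each context gives a level set $I$ of $x^*$ either all of its attention or none. Summing (17) over $I$ shows that $|I|e^{x_j^*}$ is the probability of a set of contexts. So there are only finitely many possible limit points $x^*$. The limit set of a bounded continuous path is connected, so $x_S$ converges.

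Put $\mu_j=e^{x_j^*}$. These numbers sum to $1$ by (17). If the scores are linear in $\phi$, moving $\tau_n$ also changes $s$ by $o(1)$. Then (17) gives $\sum_cP_cs_{cj}\to\mu_j$. □

### C.2 The corollaries

*Proof of Corollary 3.4.* By Theorem 3.2(d), Theorem 3.3 applies, and the tokens outside $A_K$ have bounded values. This gives (a). The final payments are dual feasible, and the constraints of the selected tokens are tight. The standard primal–dual estimate gives (b):

$$\sum_{j\in A_K}\omega_j^+=\sum_cz_c\sum_{j\in A_K}X_{cj}\le d_{\max}\sum_cz_c\le d_{\max}\,\mathrm{LP}.$$

For binary $X$ it follows that $|S|\le d_{\max}K^*\max_j\omega_j^+/\min_j\omega_j^+$. The last ratio tends to $1$ as the initialization shrinks. Since $d_{\max}K^*$ is an integer, $|S|\le d_{\max}K^*$. □

*Proof of Corollary 4.1.* The $i$-th prefix has $\kappa_c=i$. So $\sum_cP_cX_{cj}$ equals $H_n/n$ for BOS and $\nu_j/n$ for any other token. All prices are equal, so the largest of these numbers decides the first selection. If that token occurs in every prefix, the procedure stops with $K=1$, and Corollary 3.4 applies. □

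*Proof of Corollary 4.2.* We use the gap variables of Varre et al. (2026). Fix $j>1$. Let $U=u_1-u_j$, and let $\Delta_i=e^{-a_{ij}}-e^{-a_{i1}}$ for $i\ge j$. Then

$$\dot U=\sum_{i<j}\gamma_is_{i1}+\sum_{i\ge j}\frac{\gamma_ie^{a_{i1}+a_{ij}}}{Z_i}\Delta_i,\qquad \dot\Delta_i=\frac{\gamma_i}{Z_i}U .$$

This linear system has nonnegative coefficients and forcing at least $\gamma_1>0$. From the origin, all its variables are positive at time $1$. By continuity the same holds, for all $j$ at once, from a neighborhood of the origin. Positivity then persists.

Theorem 3.3 gives $u_1\le\log t+C$. Hence $\dot U\ge\gamma_1=P_1/(1+e^{u_1})\ge1/(Ct)$ for $t\ge1$. So $u_1-u_j\to\infty$, which forces $j\notin S$. Therefore $S=\{1\}$. □

## D Square-Loss Regression

*Proof of Theorem 3.5.* Let $\omega=\sqrt{\pi/2}$ and $\Psi(u)=\int_0^ue^{-v^2/2}dv$. Define

$$r_c=P_c(Ry_c/T-f_c),\qquad z_c=\int_0^t\frac{r_c}{Z_c},\qquad \xi=X^\top z,\qquad \delta_j=a_j-\frac{u_j^2}2 .$$

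The flow satisfies exactly

$$\dot u_j=e^{a_j}\dot\xi_j,\qquad \dot\delta_j=-e^{a_j}\sum_cX_{cj}f_c\dot z_c,\qquad (X\theta)_c=Z_cf_c/R. \tag{18}$$

Since the loss decreases, $|f_c|\le CR/T$.

Fix a large $B$, and work on the maximal interval on which $\|\delta\|_\infty\le1$ and $\|\theta\|_1\le B$. For large $T$ we have $e^{-1}\le e^{a_j}\le BR$ there, and so $Z_c=(1+o(1))T$. The constants $C$ below do not depend on $B$.

Because $X^\top$ is injective, $\|\dot u\|\ge\|r\|/(CT)$. Hence $\dot L\le-L/(CT^2)$, and

$$\int\|\dot z\|\le CR,\qquad \int|\dot\delta_j|\le CBR^3/T=o(1).$$

By (18), $\dot\xi_j=e^{-\delta_j}\frac d{dt}\Psi(u_j)$. Since $|\Psi|\le\omega$, integration by parts gives $\xi_j=\Psi(u_j)+o(1)$. In particular, $\|\xi\|_\infty\le\omega+o(1)$ and $\|z\|\le C$.

If $|u_j|$ is large, then $\Psi(u_j)$ is close to $\omega\,\mathrm{sign}(\theta_j)$. If $|u_j|$ is bounded, then $\theta_j=O(1/R)$. Therefore, uniformly on the interval,

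$$\omega\|\theta\|_1=\langle\xi,\theta\rangle+o(1)=\langle z,X\theta\rangle+o(1). \tag{19}$$

By (18), the right side is at most $C$. Choosing $B>2C/\omega$ shows that neither restriction ever binds. The parameter velocities are then integrable, so the flow converges.

At the limit $r=0$, so $X\theta=y+o(1)$. For any $\vartheta$ with $X\vartheta=y$, (19) gives

$$\omega\|\theta\|_1=\langle\xi,\vartheta\rangle+o(1)\le\omega\|\vartheta\|_1+o(1).$$

The vectors $\theta(\infty)$ are bounded, and each of their limit points is therefore a minimizer. □
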